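# Leveraging Realized Counts in Fractional Clique Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional clique decomposition of a hypergraph gives nonnegative weights to its $r$-cliques so that each edge receives total weight one. It can exist only if every edge lies in a clique. We prove that in the random $k$-uniform hypergraph process, for all fixed $r>k\ge2$, this condition is with high probability also sufficient, at all times simultaneously. In particular, the sharp threshold for a fractional triangle decomposition of $G(n,p)$ is $\sqrt{3\log n/(2n)}$, as conjectured by Mahabaduge and Simkin. The difficulty is that near the threshold, different edges lie in very different numbers of cliques. We treat the dual linear program as a sparsified estimation problem and normalize each coordinate by the number of reports actually used.

## 1 Introduction

Partitioning the edges of a graph or hypergraph into cliques is the basic problem of design theory. Its linear relaxation, fractional decomposition, is the starting point of many constructions of designs and near-perfect packings. It is therefore natural to ask how dense a random graph must be for the relaxation to be feasible.

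The simplest candidate solution gives every clique weight $1/\mu$, where $\mu$ is the expected number of cliques through an edge. This is nearly correct when the counts are concentrated, and existing methods remove the remaining error by small corrections. But when the last uncovered edge disappears, $\mu$ is only of order $\log n$. Some edges then lie in a single clique, while the counts of others exceed $\mu$ by a constant factor.

A similar difficulty arises in distributed mean estimation when each node reports a random subset of coordinates. The usual decoder divides by the expected number of reports. Jhunjhunwala, Mallick, Gadhikar, Kadhe and Joshi [1] showed that, for correlated vectors, it is better to divide by a function of the realized number. For identical vectors, the best divisor is proportional to the count itself. We apply this idea with cliques as nodes and edges as coordinates.

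### 1.1 Main Contributions

We show that an uncovered edge is the only obstruction to fractional decomposition in the random process (Theorem 5). The proof has three parts.

1. *Leveraging Realized Counts:* In Section 3, we estimate each coordinate of a dual vector by a trimmed average of clique sums, normalized by the realized count. Its total error on the edges with atypical counts is negligible, even for a worst-case vector.
2. *Leveraging Spatial Correlations:* In Section 4, we use the correlations between edges that share vertices to show that clique sums control the $\ell_1$ norm. This gives a deterministic criterion for fractional decomposition.
3. *Reaching the Hitting Time:* In Section 5, we verify the criterion when $\mu$ is only logarithmic, where matrix concentration alone is too weak.

### 1.2 Related Work

The threshold question for triangles goes back to Yuster [2]. Delcourt, Kelly and Postle [3] showed that $p\ge n^{-1/3+\varepsilon}$ suffices, with analogues for larger cliques. Mahabaduge and Simkin [4] reached $n^{-4/11+o(1)}$ and conjectured the sharp threshold. We also recall a preprint of Joos and Smith [5] that reaches the correct exponent, $n^{-1/2+o(1)}$ for triangles, and treats hypergraph cliques. These results are quoted from memory and are not used below. To our knowledge, the sharp threshold was not known for any $r>k\ge2$.

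Krivelevich [6] used duality to find the hitting time for perfect fractional matchings in random hypergraphs. There the available sets are independent, whereas our cliques are not. The threshold $\sqrt{3\log n/(2n)}$ also governs when triangles span the cycle space [7, 8], a question with no nonnegativity constraint.

We borrow several techniques. Our heavy sets follow the fat faces of high-dimensional expansion [9], and our extension bounds follow [10, 11]. The subsampling in Appendix A.6 is a form of Maurey's empirical method, and resembles the fingerprints of the container method.

## 2 Problem Formulation

**System Model and Notation.** Fix $r>k\ge2$ and put $m=\binom rk$. A *face* is a $k$-subset of $[n]$, and a hypergraph $G$ is given by a set $E$ of faces, its *edges*. A *clique* is an $r$-set all of whose faces are edges. Let $M_e$ be the number of cliques containing the edge $e$. A *fractional decomposition* is a choice of $w_K\ge0$ for each clique such that $\sum_{K\supset e}w_K=1$ for all $e\in E$.

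Give the faces independent uniform labels in $[0,1]$. Let $G_p$ consist of the faces with label at most $p$, and let $G(t)$ consist of the $t$ faces with the smallest labels. Define

$$\mu=\binom{n-k}{r-k}p^{m-1},\qquad \alpha=\frac{r-k}{m-1},\qquad \gamma=k-\alpha .$$

For a set $R$ of size $j<k$, put

$$D_R=D_j=\binom{n-j}{k-j}p,\qquad a_R=a_j=\binom{r-k}{k-j}.$$

In a clique containing $e$, exactly $a_R$ faces meet $e$ in a given $R\subsetneq e$. Hence $\sum_{R\subsetneq e}a_R=m-1$.

We write $\deg_Y(R)$ for the number of members of $Y$ containing $R$, and $H(X,Y)=\mathbf 1_X^TH\mathbf 1_Y$ for a matrix $H$. Unmarked norms are Euclidean or spectral, and w.h.p. means with probability $1-o(1)$.

**Uniform Weighting.** For $y\in\mathbb R^E$, let $y(K)=\sum_{e\subset K}y_e$. The weights $1/\mu$ estimate $\sum_ey_e$ by

$$\Phi(y)=\frac1\mu\sum_Ky(K)=\sum_e\frac{M_e}{\mu}\,y_e. \tag{1}$$

This is the analogue of the baseline Rand-$k$ estimator in [1].

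**Feasibility Criterion.** Call $y$ *admissible* if $y(K)\ge0$ for every clique. The following is Farkas' lemma for our system.

**Lemma 1 (Duality).** *$G$ has a fractional decomposition if and only if $\sum_ey_e\ge0$ for every admissible $y$.*

Every admissible vector has $\Phi(y)\ge0$. This is not enough, since $y$ may concentrate on the edges where $M_e/\mu$ is far from one.

**Correlation Model.** Let $N$ be the $E\times E$ matrix with zero diagonal in which $N_{ef}$ counts the cliques containing both $e$ and $f$. Let $V$ have a row for each face and a column for each set of size less than $k$, with $V_{fR}=\mathbf 1[R\subset f]/\sqrt{D_R}$. Write $V_E$ for its rows in $E$, and define

$$P=V_E\,\mathrm{diag}(a_R)\,V_E^T,\qquad (Py)_e=\sum_{R\subsetneq e}\frac{a_R}{D_R}\sum_{f\in E,\ f\supset R}y_f .$$

The matrix $P$ is positive semidefinite and has nonnegative entries.

In Sections 3 and 4 we consider deterministic hypergraphs with $np\to\infty$ that satisfy the following, for constants $0<\delta\le1\le C_0$:

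- **(A1)** $\delta\mu\le M_e\le C_0\mu$ for every edge $e$.
- **(A2)** $\|V_E^TV_E-pV^TV\|=o(1)$.
- **(A3)** $\|N-\mu P\|=o(\mu)$.

The diagonal entries in (A2) give $\deg_E(R)=(1+o(1))D_R$. The row sums of $pVV^T$ are $2^k-1$, so $\|pV^TV\|\le2^k$ and $\|V_E\|=O(1)$. All $o(\cdot)$ terms below are uniform in the vectors and sets involved. Proofs are in Appendix A.

## 3 Improving Uniform Weighting by Leveraging Realized Counts

We first locate the edges on which (1) is inaccurate.

**Lemma 2 (Atypical Edges Are Locally Sparse).** *There is a positive $\zeta=o(1)$ such that the set $B=\{e\in E:|M_e/\mu-1|>\zeta\}$ satisfies $\|P\mathbf 1_B\|_\infty\le m\zeta$.*

**The count-normalized estimator.** Each clique $K\supset e$ reports $y(K)$, which is $y_e$ plus interference from the other edges. Rank these cliques by $\max_{f\subset K,\,f\ne e}|y_f|$ and discard the $\lfloor\delta\mu/2\rfloor$ highest, breaking ties arbitrarily. The remaining family $\mathcal K_e$ is nonempty by (A1). Let $q_e$ be the largest ranking value in $\mathcal K_e$, and set

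$$\hat y_e=\frac1{|\mathcal K_e|}\sum_{K\in\mathcal K_e}y(K).$$

Because we divide by the realized count, the coefficient of $y_e$ is exactly one, however atypical $M_e$ is. Thus

$$|\hat y_e-y_e|\le mq_e. \tag{2}$$

**Theorem 1 (Count-Normalized Estimation Error).** *Every $y\in\mathbb R^E$ satisfies $\sum_{e\in B}q_e=o(\|y\|_1)$. If $y$ is admissible, then*

$$\sum_ey_e\ \ge\ \frac{\Phi(y)}{2C_0}-o(\|y\|_1).$$

Irregular counts therefore cost a constant factor and a small additive error. The next section absorbs that error.

## 4 Absorbing the Error by Leveraging Spatial Correlations

As in [1], a second moment splits into squared terms and pairwise correlations. Since $P\succeq0$, assumptions (A1) and (A3) give

$$\sum_Kx(K)^2=\sum_eM_ex_e^2+x^TNx\ \ge\ (\delta-o(1))\,\mu\|x\|^2 . \tag{3}$$

We need an $\ell_1$ version of (3). To get it, we delete the large coordinates at each scale, together with enough other edges that most remaining edges keep most of their cliques.

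**Lemma 3 (Approximate Closure).** *For each fixed $\eta>0$ there are a constant $\Lambda$ and an inclusion-preserving map $Y\mapsto Y^*$ on subsets of $E$ with $Y\subseteq Y^*$ and $|Y^*|\le\Lambda|Y|$, such that all but $o(|Y|)$ edges $e\notin Y^*$ satisfy $(N\mathbf 1_{Y^*})_e\le\eta\mu$.*

**Theorem 2 (Clique Sums Control the Norm).** *There is a constant $\kappa>0$ such that, for large $n$, every $y\in\mathbb R^E$ satisfies $\sum_K|y(K)|\ge\kappa\mu\|y\|_1$.*

For admissible $y$, this says that $\Phi(y)\ge\kappa\|y\|_1$. Theorem 1 then gives $\sum_ey_e\ge(\kappa/(2C_0)-o(1))\|y\|_1\ge0$, and Lemma 1 yields the following.

**Theorem 3 (Decomposition Criterion).** *Under (A1)–(A3), $G$ has a fractional decomposition for all large $n$.*

**Comparison with Weight-Shifting Methods:** The construction in [4] corrects uniform weights repeatedly and must keep every weight nonnegative. Our argument treats one dual vector at a time. The discarded cliques may therefore depend on that vector, which lets us tolerate constant-factor variation in the counts.

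## 5 The Random Process

An estimate holds *with very high probability* (w.v.h.p.) if, for each fixed $A$, it fails with probability $O(n^{-A})$. Constants in the estimate may depend on $A$.

**Theorem 4 (Correlations in the Random Hypergraph).** *Uniformly over $p$ with $\mu\ge\log n$, w.v.h.p. $G_p$ satisfies (A2), (A3) and $\max_eM_e=O(\mu)$.*

Only the lower bound in (A1) can fail. The few edges that violate it are far apart, so each can be removed together with one of its cliques.

**Theorem 5 (Hitting Time).** *Fix $r>k\ge2$. W.h.p. the following holds for all $t$ simultaneously: $G(t)$ has a fractional decomposition if and only if each of its edges lies in a clique.*

**Corollary 1 (Sharp Threshold).** *Define $p^*$ by $\binom{n-k}{r-k}(p^*)^{m-1}=\gamma\log n$, and fix $\varepsilon>0$. If $p\ge(1+\varepsilon)p^*$, then w.h.p. $G_p$ has a fractional decomposition. If $p\le(1-\varepsilon)p^*$, then w.h.p. $G_p$ is empty or has none.*

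For triangles, $m=3$ and $\gamma=3/2$, so $p^*\sim\sqrt{3\log n/(2n)}$.

## 6 Conclusion

A random hypergraph has a fractional clique decomposition exactly when its cliques cover its edges, with high probability throughout the process. Normalizing by realized counts handles the irregularity at the threshold, and the correlations between edges absorb the remaining error. We make no claim about integral decompositions, which face divisibility constraints as well.

## A Proof of Theoretical Results

### A.1 Proof of Lemma 2

Fix a $(k-1)$-set $S$, and let $E_S$ be the set of edges containing it. For $e\in E_S$ we have $(N\mathbf 1_{E_S})_e=(r-k)M_e$.

In $(P\mathbf 1_{E_S})_e$, the term $R=S$ is $r-k+o(1)$. Each term with $R\subsetneq S$ is $O(1/n)$. Each term with $R\not\subset S$ is $O(1/D_{k-1})=o(1)$, because $R\cup S=e$.

Applying (A3) to $\mathbf 1_{E_S}$ therefore gives

$$\sum_{e\in E_S}(M_e/\mu-1)^2\le\zeta^3D_{k-1}$$

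for a positive $\zeta=o(1)$ independent of $S$. Hence $\deg_B(S)\le\zeta D_{k-1}$.

For a $j$-set $R$, sum this bound over $S\supseteq R$ and use $\binom{n-j}{k-1-j}D_{k-1}=(k-j)D_j$. This gives $\deg_B(R)\le\zeta D_R$, so $(P\mathbf 1_B)_e\le m\zeta$ for every $e$. ∎

### A.2 Proof of Theorem 1

For $s>0$, let $Y_s=\{f:|y_f|>s\}$ and $X_s=\{e\in B:q_e>s\}$. Each $e\in X_s$ lies in more than $\delta\mu/2$ cliques that contain an edge of $Y_s$ other than $e$. By (A3), the symmetry of $P$ and Lemma 2,

$$\frac\delta2|X_s|\le\frac{N(X_s,Y_s)}\mu\le m\zeta|Y_s|+o(1)\sqrt{|X_s||Y_s|}.$$

Thus $|X_s|=o(|Y_s|)$. Integrating over $s$ proves the first claim.

Now let $y$ be admissible, so that every $\hat y_e\ge0$. By (1),

$$\sum_ey_e=\Phi(y)-\sum_e(M_e/\mu-1)y_e .$$

The edges outside $B$ contribute $o(\|y\|_1)$ to the last sum. So do the edges of $B$ with $y_e\le q_e$, because for them (2) gives $|y_e|\le mq_e$.

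On the remaining set $B^+=\{e\in B:y_e>q_e\}$, we may replace $y_e$ by $\hat y_e$ at a total cost of $o(\|y\|_1)$. Hence

$$\sum_ey_e\ge\Phi(y)-\frac1\mu\sum_{e\in B^+}\frac{M_e-\mu}{|\mathcal K_e|}\sum_{K\in\mathcal K_e}y(K)-o(\|y\|_1).$$

We have $M_e-\mu\le|\mathcal K_e|-\mu/2$ and $|\mathcal K_e|\le C_0\mu$. So each ratio is at most $1-1/(2C_0)$.

If $e\in B^+$ and $K\in\mathcal K_e$, then $e$ is the unique edge of $K$ with the largest $|y_e|$. The families $\mathcal K_e$ for $e\in B^+$ are therefore disjoint. Since every $y(K)\ge0$, the subtracted double sum, with its factor $1/\mu$, is at most $(1-1/(2C_0))\Phi(y)$. ∎

### A.3 Proof of Lemma 3

Let $\varepsilon\in(0,1)$ be a constant to be chosen. Call a set $R$ of size $j<k$ *heavy* if $\deg_Y(R)>\varepsilon^{k-j}D_j$. Let $Y^*$ consist of $Y$ and all edges containing a heavy set. This map preserves inclusion.

Put $\varphi_R=\sqrt{D_R}\,\mathbf 1[R\text{ is heavy}]$, so that $(V\varphi)_f$ counts the heavy subsets of $f$. Then

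$$\|\varphi\|^2=\sum_{R\text{ heavy}}D_R\le(2/\varepsilon)^k|Y|,\qquad |Y^*|\le|Y|+2\|\varphi\|^2 .$$

So we may take $\Lambda=1+2(2/\varepsilon)^k$. Also, $\mathbf 1_{Y^*}\le\mathbf 1_Y+V_E\varphi$ entrywise.

Fix an edge $e\notin Y^*$. No subset of $e$ is heavy, so $(P\mathbf 1_Y)_e\le m\varepsilon$. By (A2),

$$PV_E\varphi=V_E\,\mathrm{diag}(a_R)\,pV^TV\varphi+\psi,\qquad\|\psi\|=o(\|\varphi\|).$$

The $e$-th entry of the first term is $\sum_{R\subsetneq e}a_Rh_R$, where $h_R$ is the expected number of heavy subsets of a uniformly random face $f\supset R$.

To bound $h_R$, group the heavy sets $R'$ by their size $j'$ and by $R_0=R'\cap R$. Put $i=|R_0|$. Since $R_0$ is not heavy, we have $i<j'$, and the number of heavy $j'$-sets containing $R_0$ is at most

$$\binom{k-i}{j'-i}\frac{\varepsilon^{k-i}D_i}{\varepsilon^{k-j'}D_{j'}}=O(\varepsilon n^{j'-i}).$$

Each set in the group lies in $f$ with probability $O(n^{-(j'-i)})$. Thus $h_R=O(\varepsilon)$, with a constant depending only on $k$.

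Together with (A3), this shows that for all edges $e\notin Y^*$,

$$(N\mathbf 1_{Y^*})_e\le\mu(C\varepsilon+\psi'_e),\qquad\|\psi'\|^2=o(|Y|),$$

where $C$ depends only on $k$ and $r$. Choose $\varepsilon$ with $C\varepsilon\le\eta/2$. Only $o(|Y|)$ entries of $\psi'$ exceed $\eta/2$. ∎

### A.4 Proof of Theorem 2

Assume $y\ne0$. Apply Lemma 3 with $\eta=\delta/(4m)$ to $Y_s=\{e:|y_e|>s\}$. Let $x^s$ equal $y$ outside $Y_s^*$ and zero on $Y_s^*$, so that $\|x^s\|_\infty\le s$.

We have $x^s(K)^2\le m\sum_{e\subset K}(x^s_e)^2$. By Lemma 3, with (A1) for the exceptional edges, the cliques containing an edge of $Y_s^*$ contribute at most

$$\frac\delta4\mu\|x^s\|^2+o(\mu s^2|Y_s|)$$

to $\sum_Kx^s(K)^2$. Every other clique has $x^s(K)=y(K)$ and $b_K\le s$, where $b_K=\max_{e\subset K}|y_e|$. By (3),

$$\sum_{K:\,b_K\le s}y(K)^2\ \ge\ \frac\delta2\mu\|x^s\|^2-o(\mu s^2|Y_s|).$$

Integrate against $ds/s^2$ on $(0,\infty)$. The left side becomes $\sum_{K:\,b_K>0}y(K)^2/b_K\le m\sum_K|y(K)|$. The error term becomes $o(\mu\|y\|_1)$.

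For the main term, let $\sigma_e=\sup\{s:e\in Y_s^*\}$, with $\sup\emptyset=0$. The sets $Y_s^*$ are nested, so $\sum_e\sigma_e=\int_0^\infty|Y_s^*|\,ds\le\Lambda\|y\|_1$. Also $\sigma_e\ge|y_e|$. By Cauchy–Schwarz,

$$\int_0^\infty\|x^s\|^2\frac{ds}{s^2}=\sum_{e:\,y_e\ne0}\frac{y_e^2}{\sigma_e}\ \ge\ \frac{\|y\|_1}\Lambda .$$

The theorem follows with $\kappa=\delta/(4m\Lambda)$. ∎

### A.5 Concentration Tools and Extension Counts

Besides the Chernoff and Harris inequalities, we use four standard results.

- **Matrix Bernstein [12].** Let $Z_i$ be independent centered matrices of dimensions $n^{O(1)}$ with $\|Z_i\|\le L$. If $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ have norm at most $v$, then w.v.h.p. $\|\sum Z_i\|=O(\sqrt{v\log n}+L\log n)$.
- **Bennett's inequality.** A sum of independent $[0,b]$-valued variables, with total mean at most $\nu$, deviates from its mean by at least $x$ with probability at most $2\exp(-\frac x{2b}\log(1+x/\nu))$.
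- **Janson [13].** Let $Z$ count the members of a family of sets of faces that are wholly present. Put $\lambda=\mathbb EZ$, and let $\Delta$ sum the joint probabilities over ordered pairs of distinct intersecting members. For $0\le\beta\le1$,
$$\Pr(Z\le\beta\lambda)\le\exp\left(-(1-\beta+\beta\log\beta)\frac{\lambda^2}{\lambda+\Delta}\right).$$
- **Bilu–Linial [14, Lemma 3.3], applied to the symmetric dilation.** Suppose the absolute row and column sums of $H$ are at most $d$, and $|H(X,Y)|\le\beta\sqrt{|X||Y|}$ for all $X,Y$, where $\beta\le d$. Then $\|H\|=O(\beta(1+\log(d/\beta)))$.

Assume $\mu\ge\log n$, which implies $p\ge n^{-\alpha}$. Let $\xi_h$ indicate that the face $h$ is in $G_p$.

For a set $R$ of size $i\in[k,r]$, an *extension* is an $(r-i)$-set $Q$, disjoint from $R$, such that every face of $R\cup Q$ meeting $Q$ is an edge. The number $\mathrm{ext}(R)$ of extensions has mean

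$$\mu_i=\binom{n-i}{r-i}p^{m-\binom ik}.$$

In particular $\mu_k=\mu$ and $\mu_r=1$, and $M_e=\mathrm{ext}(e)$ for $e\in E$.

By strict convexity, $(\binom ik-1)/(i-k)$ is strictly increasing for $i>k$. Its value at $i=k+1$ is $k$. Hence $\alpha\le1/k$, $\gamma\ge3/2$ and $D_j=\Omega(\sqrt n)$.

It also follows that, for $k<i<r$, the exponent in $\mu_i/\mu=O(n^{-(i-k)+\alpha(\binom ik-1)})$ is negative. Moreover $p/\mu=O(n^{-\alpha})$. We can therefore fix $c\in(0,1)$ such that, for large $n$,

$$p\le n^{-2c}\mu,\qquad \mu_i\le n^{-2c}\mu\quad(k<i<r). \tag{4}$$

**Lemma 4 (Extension Counts).**

*(a) If $\mu\le n^c$, then w.v.h.p. $\mathrm{ext}(R)=O(\mu)$ whenever $|R|=k$, and $\mathrm{ext}(R)=O(1)$ whenever $k<|R|\le r$.*

*(b) For each face $h$, fix a choice of $z_h$ as either $\xi_h$ or the constant $p$. Let $Z=\sum_K\prod_hz_h$, where $K$ ranges over a fixed family of $r$-sets containing $R$, and $h$ ranges over the faces of $K$, except for some fixed faces inside $R$. Suppose that $\mu\ge n^c$, or that each product has a constant factor $p$. Then w.v.h.p. $Z=O(\mu)$ if $|R|=k$, and $Z=O(n^{-c}\mu\log^rn)$ if $|R|>k$.*

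*(c) If $\mu\ge64k\log n$, then $\Pr(\mathrm{ext}(e)\le\mu/2)\le n^{-4k}$ for each face $e$.*

*(d) Suppose $\mu=O(\log n)$. Take $\ell\in\{1,2\}$ distinct faces inside a set $U$ of bounded size, and let $Z$ be their total number of extensions disjoint from $U$. Then $\Pr(Z=0)\le\exp(-\ell\mu+o(1))$. For fixed $\beta\in(0,1)$,*

$$\Pr(Z\le\ell\beta\mu)\le\exp\big(-(1-\beta+\beta\log\beta-o(1))\,\ell\mu\big).$$

*Proof.* (a) Disjoint extensions use disjoint sets of faces. So an $i$-set with $i<r$ has $w$ pairwise disjoint extensions with probability at most $\mu_i^w/w!$. W.v.h.p. a maximal disjoint family thus has size $w=O(\mu)$ for $i=k$, and size $w=O(1)$ for $i>k$, by (4). Every extension meets this family, so $\mathrm{ext}(R)\le wr\max_{v\notin R}\mathrm{ext}(R\cup\{v\})$. Induct downward from $\mathrm{ext}(R)=1$ for $|R|=r$.

(b) Each product is at most $n^{-c}\mu$. Expand $\mathbb EZ^w$ with $w=\lceil\log n\rceil$, and sum over one set $K$ at a time. Let $U$ be the union of $R$ and the earlier sets.

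If $|K\cap U|=i<r$, then the $m-\binom ik$ faces of $K$ not inside $U$ give factors of mean $p$, independent of all earlier factors. Bound the other factors of $K$ by one. Such sets $K$ contribute at most $(wr)^{i-|R|}\mu_i$. The sets $K\subseteq U$ contribute at most $(wr)^rn^{-c}\mu$.

By (4), $(\mathbb EZ^w)^{1/w}$ satisfies the claimed bounds, and Markov's inequality finishes the proof.

(c) By (4), $\Delta=O(n^{-2c}\mu^2)$. Janson's inequality with $\beta=1/2$ gives the bound $\exp(-\min\{\mu,n^c\}/16)$.

(d) We have $\mathbb EZ=\ell\mu-o(1)$, so it suffices to show $\Delta=o(1)$. Two extensions can share a face only if they have $i\ge1$ common vertices. Distinct extensions of the same face have $i<r-k$ and contribute $O(\mu\mu_{k+i})=o(1)$. Extensions of different faces share at most $\binom{k+i-1}k\le\binom{k+i}k-2$ faces, so they contribute $O(\mu p\,\mu_{k+i})=o(1)$. ∎

### A.6 Proof of Theorem 4

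The bound on $M_e$ follows from Lemma 4(a) or (b), according to the size of $\mu$.

The rows $v_f$ of $V$ have squared norm $O(n^{-1/2})$. Matrix Bernstein applies to $\sum_f(\xi_f-p)v_fv_f^T$ with $L,v=O(n^{-1/2})$, and gives (A2). We prove (A3) in four steps.

**Step 1: Reduction to colored cliques.** Let $\bar N$ have zero diagonal. For edges with $|e\cap f|=j<k$, let

$$\bar N_{ef}=\binom{n-2k+j}{r-2k+j}p^{m-2}=(1+O(1/n))\frac{\mu a_j}{D_j}.$$

The corresponding entry of $\bar N-\mu P$ is $O(\mu/(nD_j))$, and each row has $O(D_j)$ such entries. The diagonal entries are $O(\mu/D_{k-1})$. Thus $\|\bar N-\mu P\|=o(\mu)$, and it remains to bound $N-\bar N$.

Fix a coloring $\chi:[n]\to[r]$. Call a set *rainbow* if its colors are distinct. The *type* of a rainbow face is its set of colors. Fix two types $I\ne J$, and number the other types $1,\dots,m-2$.

For $0\le\ell\le m-2$, define a matrix $W^{(\ell)}$ whose rows are the edges of type $I$ and whose columns are the edges of type $J$:

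$$W^{(\ell)}_{ef}=\sum_{\substack{K\supseteq e\cup f\\ K\text{ a rainbow }r\text{-set}}}\ \prod_{\substack{h\text{ a face of }K\\ h\ne e,f}}z_h .$$

Here $z_h=\xi_h$ for types $1,\dots,\ell$, and $z_h=p$ for the later types. Padding the matrices with zeros and averaging over a uniform coloring, we have

$$N-\bar N=\frac{r^r}{r!}\,\mathbb E_\chi\sum_{I\ne J}\big(W^{(m-2)}-W^{(0)}\big).$$

It suffices to show, uniformly for fixed $\chi,I,J$, that w.v.h.p. $\|W^{(m-2)}-W^{(0)}\|=o(\mu)$. Indeed, these norms are always $n^{O(1)}$, and Markov's inequality makes the fraction of failing colorings smaller than any fixed power of $1/n$.

**Step 2: Exposing one type at a time.** Grouping the terms by their face $g$ of type $\ell$ gives

$$W^{(\ell)}=\sum_g\xi_gW_g,\qquad W^{(\ell-1)}=p\sum_gW_g .$$

The matrices $W_g$ are nonnegative and do not depend on the faces of type $\ell$. Condition on all other faces.

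By Lemma 4(b), the row and column sums of $W^{(\ell-1)}$ are w.v.h.p. $O(\mu)$.

Suppose that $\ell<m-2$ or $\mu\ge n^c$. Lemma 4(b), with $R=e\cup g$ or $R=f\cup g$, then bounds all row and column sums of each $W_g$ by some $L=O(n^{-c}\mu\log^rn)$. So $\|W_g\|\le L$, and the matrices $p\sum W_gW_g^T$ and $p\sum W_g^TW_g$ have row sums $O(L\mu)$. Matrix Bernstein gives, w.v.h.p.,

$$\|W^{(\ell)}-W^{(\ell-1)}\|\le n^{-c/3}\mu. \tag{5}$$

Only the case $\ell=m-2$ with $\mu\le n^c$ remains.

**Step 3: A union bound over subsamples.** Write $W=W^{(m-2)}$ and $\bar W=W^{(m-3)}$. Both are block diagonal, with one block for each possible intersection $S=e\cap f$, a set colored by $I\cap J$. There are $n^{O(1)}$ blocks, so we restrict all matrices to one block and put $D=D_S$.

W.v.h.p. the following hold for some constant $C\ge1$:

- The block has at most $2D$ rows and at most $2D$ columns, by (A2).
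- Each $W_g$ has row and column sums at most $C$ and total sum at most $C\mu$, by Lemma 4(a).
- $\bar W(X,Y)\le C\mu\big(|X||Y|/D+n^{-c/3}\sqrt{|X||Y|}\big)$ for all $X,Y$. This follows from (5), since the entries of $W^{(0)}$ are $O(\mu/D)$.

These three properties depend only on the conditioned faces. Put $\tau=(\log n)^{-1/4}$, $\theta=\tau^{1/3}$ and $b=2C\mu$. For sets $X'$ of rows and $Y'$ of columns, define

$$F(X',Y')=\sum_g(\xi_g-p)\min\{\tau^{-2}W_g(X',Y'),\,b\}.$$

We claim that w.v.h.p.

$$|F(X',Y')|\le\theta\mu u/\tau\quad\text{whenever }u:=|X'|+|Y'|\le8\tau D. \tag{6}$$

Fix a pair with $u\ge1$, and put $\rho=u/D+n^{-c/3}\le9\tau$. Apply Bennett's inequality with $\nu=C\mu u\rho/\tau^2$ and $x=\theta\mu u/\tau$. By concavity, $\log(1+x/\nu)\ge(\theta/C)\log(1+\tau/\rho)$. So the pair fails with probability at most

$$2\exp\left(-\frac{\theta^2u}{4C^2\tau}\log(1+\tau/\rho)\right).$$

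Since $n^{-k}\le u/D\le1$, we have $\rho\le2(u/D)^{c/(3k)}$. Together with $\tau/\rho\ge1/9$, this gives

$$\log(12D/u)=O\big(\log(1/\tau)\,\log(1+\tau/\rho)\big).$$

Now $\theta^2/(\tau\log(1/\tau))\to\infty$. The failure probability is therefore at most $2(12D/u)^{-\omega u}$, for some $\omega\to\infty$ independent of $u$.

There are at most $(12D/u)^u$ pairs of total size $u$, and $(12D/u)^u\ge D=\Omega(\sqrt n)$. A union bound proves (6).

**Step 4: From subsamples to all sets.** Fix an outcome in which (6) holds and the row and column sums of $W$ and $\bar W$ are $O(\mu)$. For $W$, the latter holds w.v.h.p. by Lemma 4(a).

Given nonempty $X$ and $Y$, form $X'$ and $Y'$ by keeping each element independently with probability $\tau$. Write $\mathbb E'$ for expectation over this sampling. Put

$$\phi_g=W_g(X,Y)\le C\mu,\qquad\phi_g'=\tau^{-2}W_g(X',Y').$$

Then $\mathbb E'\phi'_g=\phi_g$. Only entries sharing a row or a column are correlated, so $\mathrm{Var}\,\phi'_g\le2C\phi_g/\tau^2$. Hence

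$$\mathbb E'(\phi'_g-b)_+\le\frac{\mathrm{Var}\,\phi'_g}{b-\phi_g}\le\frac{2\phi_g}{\tau^2\mu}.$$

Summing over $g$ and using $\tau^2\mu\to\infty$, we obtain

$$|(W-\bar W)(X,Y)-\mathbb E'F(X',Y')|\le\frac{2(W+\bar W)(X,Y)}{\tau^2\mu}=o(\mu|X|).$$

By Chernoff's bound, $|X'|+|Y'|>8\tau D$ has probability at most $\exp(-\tau D)$, while always $|F|\le n^kb$. So (6) gives $|\mathbb E'F|\le\theta\mu(|X|+|Y|)+o(\mu)$.

Thus $|(W-\bar W)(X,Y)|=o(\mu\max\{|X|,|Y|\})$. The row and column sums also bound this quantity by $O(\mu\min\{|X|,|Y|\})$. The geometric mean of the two bounds is $o(\mu\sqrt{|X||Y|})$, and the Bilu–Linial lemma gives $\|W-\bar W\|=o(\mu)$. ∎

### A.7 Proof of Theorem 5 and Corollary 1

An uncovered edge rules out a decomposition, so we prove the converse. The case $t=0$ is trivial.

At time $t$, set $p=t/\binom nk$ and define $\mu$ accordingly. Then $G_p$ has exactly $t$ edges with probability at least $1/(\binom nk+1)$, and given this event it is distributed as $G(t)$. By a union bound, w.h.p. the conclusions of Theorem 4 hold for every $G(t)$ with $\mu\ge\log n$.

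Write $p[x]$ for the value of $p$ at which $\mu=x\log n$. Whenever $\mu=n^{o(1)}$, we have $\binom nkp=n^{\gamma+o(1)}$.

**Case 1: $\mu\ge64k\log n$.** Lemma 4(c) and the same union bound show that w.h.p. $M_e\ge\mu/2$ for all edges at all these times. Theorem 3 applies.

**Case 2: $\mu\le(\gamma-0.05)\log n$.** Fix $\varepsilon'\in(0,1/2)$ and let $p_1=p[\gamma-\varepsilon']$. We show that w.h.p. every nonempty $G(t)\subseteq G_{p_1}$ has an uncovered edge. Taking $\varepsilon'=0.01$ covers this case, since the number of edges of $G_{p_1}$ is concentrated.

Let $p_0$ correspond to $\mu=1/\log n$. Given the first edge and its label, the other faces lie in $G_{p_0}$ independently, each with probability at most $p_0$. So w.h.p. the first edge lies in no clique of $G_{p_0}$. This handles all $G(t)\subseteq G_{p_0}$.

Let $T$ count the edges of $G_{p_0}$ with no extension in $G_{p_1}$. By Harris' inequality, each face is counted with probability at least $(1-o(1))p_0n^{-(\gamma-\varepsilon')}$. So $\mathbb ET\ge n^{\varepsilon'-o(1)}$.

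By Lemma 4(d), two distinct faces are both counted with probability at most $(1+o(1))p_0^2n^{-2(\gamma-\varepsilon')}$. Chebyshev's inequality gives $T>0$ w.h.p. This handles all $G(t)$ between $G_{p_0}$ and $G_{p_1}$.

**Case 3: The remaining times.** W.h.p. all of these satisfy $G^-\subseteq G(t)\subseteq G^+$, where $G^-=G_{p[\gamma-0.1]}$ and $G^+=G_{p[65k]}$. Fix $\beta\in(0,1)$ small enough that

$$(\gamma-0.1)(1-\beta+\beta\log\beta)>\gamma-0.2 .$$

Call a face *scarce* if it has at most $\beta(\gamma-0.1)\log n$ extensions in $G^-$. By Lemma 4(d), the expected number of scarce edges of $G^+$ is at most $n^{0.2+o(1)}$. So w.h.p. there are at most $n^{1/4}$ of them.

A *chain* consists of two distinct edges $e,f$ and four cliques $K_1,\dots,K_4$ of $G^+$, with repeats allowed, such that $e\subset K_1$, $f\subset K_4$, and consecutive cliques share an edge. By Lemma 4(a), the expected number of chains is at most $n^{\gamma+o(1)}$.

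The presence of a given chain is independent of the extensions of $e$ and $f$ that avoid its vertex set. By Lemma 4(d), the expected number of chains with both ends scarce is at most $n^{\gamma-2(\gamma-0.2)+o(1)}=o(1)$. Assume that there are none. By Lemma 4(a), we may also assume that any two edges of $G^+$ lie in $O(1)$ common cliques.

Now suppose that every edge of $G(t)$ is covered. For each scarce edge $e$ of $G(t)$, choose a clique $K_e\supset e$ in $G(t)$. These cliques are pairwise edge-disjoint, since otherwise a chain would join two scarce edges. Delete all their edges to obtain $G'$.

Let $f$ be an edge of $G'$. The cliques through $f$ can share edges with at most one $K_e$, again because no chain joins two scarce edges. So $f$ loses only $O(1)$ cliques. We can now check the three assumptions for $G'$.

- (A1) holds because $f$ is not scarce and $\mu\le64k\log n$.
- (A2) holds because we deleted $O(n^{1/4})$ rows of $V_E$, each of squared norm $O(n^{-1/2})$.
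- (A3) holds because the new matrix $N-\mu P$ differs from a principal submatrix of the old one by a symmetric matrix with absolute row sums $O(1)$.

All of these bounds are uniform in $t$, so Theorem 3 gives a fractional decomposition of $G'$. Giving each $K_e$ weight one extends it to $G(t)$. This proves Theorem 5.

**The sharp threshold.** The hypergraph $G_p$ is one of the $G(t)$. If $p\le(1-\varepsilon)p^*$, apply the statement proved in Case 2 with a small enough $\varepsilon'$.

If $p\ge(1+\varepsilon)p^*$ and $\mu\le64k\log n$, Lemma 4(d) bounds the expected number of uncovered edges by $n^{\gamma+o(1)}\exp(-\mu)=o(1)$. For larger $\mu$, Lemma 4(c) gives the same conclusion. Theorem 5 now proves Corollary 1. ∎
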